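\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=24mm]{geometry}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}
\title{Paths Determine the Reconstruction Loss of Shuffled Histograms:\\
\large Exact coefficients for every window of the rare-event channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a shuffled histogram is replaced by the count of one symbol, the information lost is measured by a Le Cam deficiency. For the critical rare-event channel and a fixed window of $m+1$ compositions, Shvets expressed the leading coefficient as the value $\V_m(\mu)$ of an infinite linear program. That work solved the program for $m\le3$ and for small and large $\mu$, and conjectured that a vertex path is always optimal (Hypothesis~P). We prove the conjecture for every $m\ge1$ and $\mu>0$, without computer assistance, and obtain $\V_m(\mu)$ from a finite recursion. It follows that the family coefficient is always less than twice the largest pairwise coefficient, which settles the other question left open there. We then remove the restriction to fixed windows. For an arbitrary set of compositions and every sample size $n$, the deficiency equals a best path value up to an explicit error. In the critical regime, with the compositions confined to a fixed fraction less than one of the users, the error is $O(1/n)$ however many hypotheses there are. This gives the exact leading coefficient for windows growing at any rate, including windows of length proportional to $n$. The main tool is a discrete insertion lemma that turns bounds on the heights of a family of flows into bounds on their total variations.
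\end{abstract}

\section{Introduction}\label{sec:intro}
\paragraph{The question.}
Let $p\ne q$ be laws on a finite alphabet, with $p$ strictly positive, and let $\star$ be an extra symbol. Each of $n$ users sends one anonymous message. A user of type $0$ draws it from $p$. A user of type $1$ sends $\star$ with probability $1-\alpha$ and otherwise draws from $q$, where $0<\alpha<1$. The unknown parameter is the \emph{composition} $k$, the number of users of type $1$. Write $P_k$ for the law of the histogram and $b_k=\Bin(k,1-\alpha)$ for the law of the number of stars. For a set $\Theta$ of compositions, the cost of keeping only that number is the deficiency
\begin{equation}\label{eq:def}
 \Delta_n(\Theta)=\min_\Lambda\max_{k\in\Theta}\TV(\Lambda b_k,P_k),
\end{equation}
where $\Lambda$ runs over Markov kernels from counts to histograms \cite{LeCam,Torgersen}. Put
\[
 I=\chi^2(q\|p),\qquad \kappa(\theta)=\sqrt{I/(1-\theta)},\qquad\varphi(0)=(2\pi)^{-1/2}.
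\]
In the \emph{critical regime} $\alpha=\lambda/n$, with $k_n/n\to\theta\in(0,1)$ and $m$ fixed, Shvets \cite[Thm.~6.2]{Shvets} proved that
\begin{equation}\label{eq:source}
 \sqrt n\,\Delta_n(\{k_n,\dots,k_n+m\})\longrightarrow\varphi(0)\,\kappa(\theta)\,\V_m(\theta\lambda),
\end{equation}
where $\V_m$ is the value of the infinite linear program \eqref{eq:program} below. We ask what this value is, and what replaces \eqref{eq:source} when the family grows with $n$.

\paragraph{Why paths.}
A small amount of extra information is useful to first order only at counts where the decision maker is indifferent between two actions. One way to create such counts is to choose an increasing list of compositions and a prior under which each two neighbours in the list tie at some count. This is a \emph{vertex path}, and the best one gives a lower bound $W_m(\mu)\le\V_m(\mu)$. Hypothesis~P \cite[Conj.~7.2]{Shvets} says that no other decision problem does better. It was proved in \cite{Shvets} for $m\le3$ (by computer for $m=3$), when $\mu^2+\dots+\mu^{m+1}\le2$, when $\mu$ exceeds a threshold of order $m^3$, and on a finite grid. The bound $\V_m\le2\mathcal P_m$, with $\mathcal P_m$ the largest pairwise coefficient, was also known only in special ranges.

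\paragraph{Results.}
Section~\ref{sec:paths} proves an insertion lemma (Lemma~\ref{lem:insertion}) and deduces a min--max theorem for paths and flows (Theorem~\ref{thm:minmax}). Section~\ref{sec:window} applies it to Poisson weights. Theorem~\ref{thm:P} proves Hypothesis~P in full and gives a recursion for $\V_m$, and Corollary~\ref{cor:two} gives the sharp bound $\V_m<2\mathcal P_m$. Theorem~\ref{thm:long} identifies $\V_\infty=\lim_m\V_m$, with a rate, and Corollary~\ref{cor:unit} evaluates $\V_m(\mu)$ for all $m$ and $\mu\le1$. Section~\ref{sec:finite} works at finite $n$ and does not use \eqref{eq:source}. Theorem~\ref{thm:finite} shows that for every $\Theta$ with largest element $K<n$, the deficiency differs from an explicit path value by at most
\[
 \frac{17\,(1+I)}{n-K}\Bigl(1+\frac{K\alpha}{1-\alpha}\Bigr)^2 .
\]
The kernel in its proof changes the count by at most one. Theorem~\ref{thm:growing} deduces the leading coefficient for growing windows. Section~\ref{sec:checks} compares the formulas with known values, and Section~\ref{sec:prior} discusses earlier work.

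\paragraph{Conventions.}
$\|\cdot\|$ is the $\ell^1$ norm of a signed measure, so $\TV(P,Q)=\frac12\|P-Q\|$. We write $x_\pm=\max(\pm x,0)$, and $\pi_l=\pi_l(\mu)=e^{-\mu}\mu^l/l!$ with $\pi_l=0$ for $l<0$. For a finitely supported $f:\Z\to\R$ put
\[
 \var f=\tfrac12\sum_t|f(t)-f(t-1)|=\sum_t\bigl(f(t)-f(t-1)\bigr)_+,\qquad \osc f=\max f-\min f\le\var f .
\]
Both $\var(f\pm g)$ and $\var\max(f,g)$ are at most $\var f+\var g$. A sequence is \emph{unimodal} if it is nondecreasing and then nonincreasing. If $f\ge0$ is unimodal then $\var f=\max f$, and the minimum of two unimodal sequences is unimodal.

\section{Paths and flows}\label{sec:paths}
\subsection{Chain arrays}
Let $\Theta\subset\Z$ be finite with at least two elements, let $K=\max\Theta$, and fix an integer $t_*\le\min\Theta$.

\begin{definition}
A \emph{chain array} is a family of functions $g_k:\Z\to[0,\infty)$, $k\in\Theta$, with $g_k$ positive exactly on $\{t_*,\dots,k\}$, such that for some numbers $\gamma_t>0$
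\begin{equation}\label{eq:chain}
 \gamma_t\,g_k(t+1)=(k-t)\,g_k(t)\qquad(k\in\Theta,\ t_*\le t<K).
\end{equation}
It is \emph{regular} if $\beta_t=t+\gamma_t$ is nondecreasing in $t$.

A \emph{path} consists of elements $k_0<\dots<k_s$ of $\Theta$, $s\ge1$, and integers $t_i\in[t_*,k_{i-1}]$ for $1\le i\le s$. Its weights $u_i$, tie levels $e_i$ and value $H$ are given by
\begin{equation}\label{eq:path}
 u_0=1,\qquad e_i=u_{i-1}g_{k_{i-1}}(t_i)=u_i\,g_{k_i}(t_i),\qquad
 H=\frac{\sum_{i=1}^s(k_i-k_{i-1})e_i}{\sum_{i=0}^su_i}.
\end{equation}
The path is \emph{ordered} if $t_1<\dots<t_s$. We write $W(g)$ for the largest value of an ordered path, and $\mathcal P(g)$ for the largest value of a path with $s=1$.
\end{definition}

A real sequence $z=(z_t)_{t_*\le t\le K}$ defines the \emph{flows}
\[
 v_k(t)=(z_t-k)\,g_k(t)\qquad(k\in\Theta),
\]
extended by zero to all $t\in\Z$. Let $\mathcal M$ be the set of nondecreasing $z$ with $t\le z_t\le K$ for all $t$. For $z\in\mathcal M$ we have $z_K=K$, so all flows vanish for $t\ge K$.

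\begin{lemma}\label{lem:paths}
For a path in any chain array the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the path is ordered, its ties are maximal: $u_jg_{k_j}(t_i)\le e_i$ for all $i,j$.
\item $H\le\max_k\osc v_k$ for every real sequence $z$.
\item $H<2\mathcal P(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $k<k'$, \eqref{eq:chain} shows that $g_k/g_{k'}$ is nonincreasing on $\{t_*,\dots,k'\}$. Hence $u_{j-1}g_{k_{j-1}}(t)\ge u_jg_{k_j}(t)$ for $t\le t_j$, and the reverse inequality holds for $t\ge t_j$. So $j\mapsto u_jg_{k_j}(t_i)$ is nondecreasing up to $j=i$ and nonincreasing afterwards.

(b) By \eqref{eq:path}, $(k_i-k_{i-1})e_i=u_{i-1}v_{k_{i-1}}(t_i)-u_iv_{k_i}(t_i)$. Since $\min v_k\le0\le\max v_k$, the sum over $i$ is at most $\sum_iu_i\osc v_{k_i}$.

(c) Each edge is itself a path, so $(k_i-k_{i-1})e_i\le\mathcal P(g)(u_{i-1}+u_i)$. The right sides add up to $\mathcal P(g)(2\sum_iu_i-u_0-u_s)$.
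\end{proof}

\subsection{An insertion lemma}
Paths are controlled by the oscillations of the flows, whereas reconstruction errors will be their variations. The next lemma closes this gap for all $k$ at once.

\begin{lemma}[Insertion]\label{lem:insertion}
Let $g$ be a regular chain array, and let $c_k,d_k\ge0$ satisfy
\begin{equation}\label{eq:compat}
 j-i\le\frac{d_i}{g_i(t)}+\frac{c_j}{g_j(t)}\qquad(i<j\text{ in }\Theta,\ t_*\le t\le i).
\end{equation}
Then there is $z\in\mathcal M$ such that, for every $k\in\Theta$, we have $-c_k\le v_k\le d_k$ and both $(v_k)_+$ and $(v_k)_-$ are unimodal. In particular $\var v_k\le c_k+d_k$.
\end{lemma}
\begin{proof}
Let $\mathcal Z$ be the compact set of $z\in\mathcal M$ with $-c_k\le v_k\le d_k$ for all $k$.

\emph{Step 1: $\mathcal Z$ is not empty.} Put
\[
 z_t=\max\Bigl\{t,\ \max_{t_*\le t'\le t}\ \max_{j\in\Theta,\,j\ge t'}\Bigl(j-\frac{c_j}{g_j(t')}\Bigr)\Bigr\}.
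\]
Then $z\in\mathcal M$ and $v_j\ge-c_j$. To get $v_i(t)\le d_i$ for $t\le i$ we must show that
\begin{equation}\label{eq:cross}
 j-i\le\frac{d_i}{g_i(t)}+\frac{c_j}{g_j(t')}\qquad(t_*\le t'\le t\le i<j);
\end{equation}
the other terms in the definition of $z_t$ are at most $i$. By \eqref{eq:chain}, $\gamma_r(g_k(r+1)-g_k(r))=(k-\beta_r)g_k(r)$. Let $r$ be the first index in $[t',t)$ with $\beta_r>j$, or $r=t$ if there is none. Then $g_j$ is nondecreasing on $[t',r]$. By regularity $\beta>j>i$ on $[r,t)$, so $g_i$ is nonincreasing on $[r,t]$. Thus $g_j(r)\ge g_j(t')$ and $g_i(r)\ge g_i(t)$, and \eqref{eq:compat} at $r$ gives \eqref{eq:cross}.

\emph{Step 2: one quadratic governs all the flows.} For $z\in\mathcal M$ and $t_*\le t<K$, \eqref{eq:chain} gives
\begin{equation}\label{eq:increment}
 \gamma_t\bigl(v_k(t+1)-v_k(t)\bigr)=g_k(t)\,Q_t(k),
\end{equation}
where
\begin{equation}\label{eq:Q}
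 Q_t(y)=(z_{t+1}-y)(y-t)-\gamma_t(z_t-y)=(z_{t+1}-y)(y-\beta_t)+\gamma_t(z_{t+1}-z_t).
\end{equation}
This quadratic has leading coefficient $-1$ and is nonnegative at $z_{t+1}$ and $\beta_t$. It therefore has real roots $\sigma_t\le\tau_t$, continuous in $z\in\mathcal M$, with
\begin{equation}\label{eq:roots}
 \sigma_t\le\min(z_{t+1},\beta_t),\qquad\tau_t\ge\max(z_{t+1},\beta_t),\qquad\sigma_t+\tau_t=z_{t+1}+\beta_t .
\end{equation}
The two inequalities are equalities when $z_t=z_{t+1}$. The sum of the roots is nondecreasing in $t$. We shall find $z\in\mathcal Z$ for which each root is nondecreasing.

\emph{Step 3: local moves.} Let $z\in\mathcal Z$ and $t_*<t<K$. We claim:
\begin{enumerate}[label=(\Alph*)]
\item if $\sigma_t<\sigma_{t-1}$, then $\tau_t>\tau_{t-1}$, and a small increase of $z_t$ keeps $z$ in $\mathcal Z$;
\item if $\tau_t<\tau_{t-1}$, then a small decrease of $z_t$ keeps $z$ in $\mathcal Z$.
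\end{enumerate}
Only the flows with $k\ge t$ depend on $z_t$, and for these $g_k(t-1)$ and $g_k(t)$ are positive.

In case (A), monotonicity of the sum gives $[\sigma_{t-1},\tau_{t-1}]\subset(\sigma_t,\tau_t)$. If $v_k(t)=d_k$ for some $k\ge t$, then $v_k$ has a maximum at $t$, so $Q_{t-1}(k)\ge0\ge Q_t(k)$ by \eqref{eq:increment}. This contradicts the inclusion. If $z_t=z_{t+1}$, then $\sigma_t=\min(z_t,\beta_t)\ge\min(z_t,\beta_{t-1})\ge\sigma_{t-1}$, which is also impossible. Hence $z_t<z_{t+1}\le K$, and no upper constraint on $z_t$ is tight.

In case (B) we get $[\sigma_t,\tau_t]\subset(\sigma_{t-1},\tau_{t-1})$. If $v_k(t)=-c_k$ for some $k\ge t$, then $Q_{t-1}(k)\le0\le Q_t(k)$, contradicting the inclusion. If $z_t=z_{t-1}$, then $\tau_{t-1}=\max(z_t,\beta_{t-1})\le\max(z_{t+1},\beta_t)\le\tau_t$. Finally suppose $z_t=t$. Then $Q_t(y)=(y-t)(z_{t+1}+\gamma_t-y)$, so $\tau_t\ge\beta_t+1$. Also $z_{t-1}\ge t-1$ gives $Q_{t-1}(y)\le(y-t+1)(\beta_{t-1}+1-y)$, so $\tau_{t-1}\le\beta_{t-1}+1\le\tau_t$. All three cases are impossible, and no lower constraint on $z_t$ is tight.

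\emph{Step 4: an extremal choice.} Let $\mathcal Z'$ be the compact set of $z\in\mathcal Z$ for which $(\tau_t)$ is nondecreasing. By (B), it contains any minimiser of $\sum_tz_t$ over $\mathcal Z$. Choose $z$ to \emph{maximise} $\sum_tz_t$ over $\mathcal Z'$.

Suppose that $\sigma_t<\sigma_{t-1}$ for some $t$, and increase $z_t$ by a small $\delta>0$. By (A) we stay in $\mathcal Z$. Only two quadratics change. The quadratic $Q_{t-1}(y)$ gains $\delta(y-t+1)$, which is positive at $y=\tau_{t-1}\ge\beta_{t-1}$, so $\tau_{t-1}$ increases. The quadratic $Q_t$ loses $\gamma_t\delta$, so $\tau_t$ decreases. The strict inequality $\tau_{t-1}<\tau_t$ from (A) survives for small $\delta$. The new sequence thus lies in $\mathcal Z'$, against maximality. Hence both $(\sigma_t)$ and $(\tau_t)$ are nondecreasing.

\emph{Step 5: the shape of the flows.} Fix $k$. The indices $t\in[t_*,K)$ with $\tau_t<k$, with $\sigma_t\le k\le\tau_t$, and with $k<\sigma_t$ form three consecutive blocks, in this order and possibly empty. By \eqref{eq:increment}, the increments of $v_k$ on them are $\le0$, $\ge0$ and $\le0$ respectively. The only other increment that can be nonzero is the initial one, $v_k(t_*)-0$. If it is positive, then $k<z_{t_*}\le\tau_{t_*}$ and the first block is empty. In every case $v_k$ starts at zero, is nonincreasing, then nondecreasing, then nonincreasing, and ends at zero. It is $\le0$ on the first stretch and $\ge0$ on the last. So its positive and negative parts are unimodal, with heights at most $d_k$ and $c_k$.
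\end{proof}

\subsection{The min--max theorem}
Given $V\ge0$, define $c_j$ and $d_j$ for $j\in\Theta$ in increasing order by
\begin{equation}\label{eq:rec}
 c_j=\max_{i\in\Theta,\ i<j}\ \max_{t_*\le t\le i}\ g_j(t)\Bigl(j-i-\frac{d_i}{g_i(t)}\Bigr)_+,\qquad d_j=V-c_j,
\end{equation}
with $c_{\min\Theta}=0$. By induction, each $c_j$ is continuous and nonincreasing in $V$. So $\min_jd_j$ is continuous, strictly increasing and unbounded, and it is negative at $V=0$. Let $V^*>0$ be its unique zero.

\begin{theorem}[Paths and flows]\label{thm:minmax}
For every regular chain array,
\[
 W(g)=V^*=\min_{z\in\mathcal M}\max_{k\in\Theta}\var v_k .
\]
No path, ordered or not, has a larger value. There is a minimiser $z$ such that, for every $k$, the sequences $(v_k)_\pm$ are unimodal and their heights sum to at most $V^*$.
\end{theorem}
\begin{proof}
At $V=V^*$ the numbers $c_j,d_j$ are nonnegative and satisfy \eqref{eq:compat}. Take $z$ from Lemma~\ref{lem:insertion}, so that $\var v_k\le V^*$ for all $k$. In view of Lemma~\ref{lem:paths}(b), it suffices to find an ordered path of value $V^*$.

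Start from an index $j$ with $d_j=0$, so that $c_j=V^*>0$. As long as the current index has $c_j>0$, choose a maximising pair $(i,t)$ in \eqref{eq:rec} and move to $i$. Read in increasing order, this gives a path with $c_{k_0}=d_{k_s}=0$, with $c_{k_i}>0$ for $i\ge1$, and with
\begin{equation}\label{eq:tight}
 k_i-k_{i-1}=\frac{d_{k_{i-1}}}{g_{k_{i-1}}(t_i)}+\frac{c_{k_i}}{g_{k_i}(t_i)}\qquad(1\le i\le s).
\end{equation}
Multiplying by $e_i$ and summing gives $\sum_i(k_i-k_{i-1})e_i=\sum_{i=0}^su_i(c_{k_i}+d_{k_i})$, so $H=V^*$. The bounds $v_{k_{i-1}}(t_i)\le d_{k_{i-1}}$ and $v_{k_i}(t_i)\ge-c_{k_i}$, together with \eqref{eq:tight}, force
\[
 z_{t_i}=k_{i-1}+\frac{d_{k_{i-1}}}{g_{k_{i-1}}(t_i)}=k_i-\frac{c_{k_i}}{g_{k_i}(t_i)}\in[k_{i-1},k_i).
\]
Hence $z_{t_1}<\dots<z_{t_s}$. As $z$ is nondecreasing, the path is ordered.
\end{proof}

\section{The coefficient of a window}\label{sec:window}
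\subsection{The program and Hypothesis P}
Fix $m\ge1$ and $\mu>0$, and put $\pi^t=(\pi_{j-t})_{j=0}^m$. The index $t$ is the negative of the fiber index in \cite{Shvets}. The coefficient in \eqref{eq:source} is
\begin{equation}\label{eq:program}
 \V_m(\mu)=\max\sum_{t\le m}G_t,\qquad G_t=\sum_{j=0}^mj\,\pi_{j-t}\,(f^+_{t,j}-f^-_{t,j}).
\end{equation}
The maximum is over priors $w$ on $\{0,\dots,m\}$ and vectors $f_t^\pm\in\prod_j[0,w_j]$ such that
\begin{equation}\label{eq:constraints}
 \langle f_t^+,\pi^t\rangle=\langle f_t^-,\pi^t\rangle\ge\langle f_{t'}^\pm,\pi^t\rangle\qquad(t,t'\le m).
\end{equation}
The series converges absolutely. An \emph{admissible vertex path} \cite[Def.~7.1]{Shvets} is a path \eqref{eq:path} for the weights $g_j(t)=\pi_{j-t}$, with no lower limit on $t$, whose $t_i$ are distinct and whose ties are maximal. The supremum of the values of such paths is $W_m(\mu)$.

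\begin{theorem}[Hypothesis P]\label{thm:P}
For every $m\ge1$ and $\mu>0$,
\[
 \V_m(\mu)=W_m(\mu).
\]
The common value is the least $V$ for which the numbers
\begin{equation}\label{eq:poissonrec}
 d_0=V,\qquad d_j=V-\max_{1\le a\le j}\ \max_{0\le l<\mu}\ \pi_{l+a}\Bigl(a-\frac{d_{j-a}}{\pi_l}\Bigr)_+\qquad(1\le j\le m)
\end{equation}
are all nonnegative. It is attained by an ordered path with $k_{i-1}-t_i<\mu$ for every $i$.
\end{theorem}
\begin{proof}
\emph{The recursion.} For an integer $R\ge\mu$ put $g^R_j(t)=\pi_{j-t}\mathbf 1\{t\ge-R\}$. Since $l\pi_l=\mu\pi_{l-1}$, this is a regular chain array on $\{0,\dots,m\}$ with $t_*=-R$ and $\gamma_t=\mu$. With $a=j-i$ and $l=i-t$, recursion \eqref{eq:rec} is \eqref{eq:poissonrec} with a larger range of $l$. The masses $\pi_l$ are nonincreasing from $l=\lceil\mu\rceil-1$ on. So, when $d\ge0$,
\begin{equation}\label{eq:range}
 \max_{l\ge0}\pi_{l+a}(a-d/\pi_l)_+=\max_{0\le l<\mu}\pi_{l+a}(a-d/\pi_l)_+ .
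\end{equation}
The two recursions therefore agree up to and including their first negative term. Hence $V^*$ does not depend on $R$ and is the number described in the statement.

\emph{Lower bound.} The proof of Theorem~\ref{thm:minmax} gives an ordered path of value $V^*$, and by \eqref{eq:range} its edges can be chosen with $l<\mu$. It is admissible by Lemma~\ref{lem:paths}(a), so $V^*\le W_m$. Every admissible path gives a feasible point of the same value, as noted in \cite[\S7.1]{Shvets}. Indeed, take $w_{k_i}$ proportional to $u_i$, and let $\omega_j$ be $w_j$ times the $j$th unit vector. Put $f^+_{t_i}=\omega_{k_i}$ and $f^-_{t_i}=\omega_{k_{i-1}}$. At every other $t$ let $f_t^+=f_t^-$ be an $\omega_j$ that maximises $\langle\omega_j,\pi^t\rangle$. Thus $W_m\le\V_m$.

\emph{Upper bound.} Take a feasible point of \eqref{eq:program}, and let $z$ be the minimiser of Theorem~\ref{thm:minmax} for $g^R$. The equality in \eqref{eq:constraints} lets us replace the factor $j$ in $G_t$ by $j-t$. Hence $G_t=\mu\langle f_t^+-f_t^-,\pi^{t+1}\rangle$, and $G_m=0$. For $-R\le t<m$, the constraints and $z_t\ge t$ give
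\[
 G_t\le\mu\langle f^-_{t+1}-f^-_t,\pi^{t+1}\rangle+(z_t-t)\langle f^-_t-f^-_{t+1},\pi^t\rangle
 =\sum_j(f^-_{t,j}-f^-_{t+1,j})\,v_j(t).
\]
Sum by parts, using $v_j(-R-1)=v_j(m)=0$ and $0\le f^-_{t,j}\le w_j$:
\[
 \sum_{t=-R}^mG_t\le\sum_j\sum_{t=-R}^mf^-_{t,j}\bigl(v_j(t)-v_j(t-1)\bigr)\le\sum_jw_j\var v_j\le V^*.
\]
Letting $R\to\infty$ gives $\V_m\le V^*$.
\end{proof}

\subsection{Consequences}
The largest coefficient of a pair of compositions in the window is \cite[\S7.1]{Shvets}
\[
 \mathcal P_m(\mu)=\max_{1\le a\le m}\ \max_{l\ge0}\ \frac{a\,\pi_l\pi_{l+a}}{\pi_l+\pi_{l+a}} .
\]

\begin{corollary}[Factor two]\label{cor:two}
$\V_m(\mu)<2\mathcal P_m(\mu)$ for every $m\ge1$ and $\mu>0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:P} and Lemma~\ref{lem:paths}(c), $\V_m=W(g^R)<2\mathcal P(g^R)\le2\mathcal P_m$.
\end{proof}
The constant is best possible, because $\V_m(\sqrt2)/\mathcal P_m(\sqrt2)\to2$ as $m\to\infty$ \cite[Props.~7.6 and 7.7]{Shvets}.

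For $x\ge0$ and $\mu\ge0$ put $\Psi^+(x)=\max_{l\ge0}(x-l)\pi_l$ and $\Psi^-(x)=\max_{l\ge0}(l-x)\pi_l$, and define
\begin{equation}\label{eq:Vinf}
 \Psi(x,\mu)=\Psi^+(x)+\Psi^-(x),\qquad\V_\infty(\mu)=\min_{x\ge0}\Psi(x,\mu).
\end{equation}
The function $\Psi$ is continuous and convex in $x$, with $\Psi(x,\mu)\ge xe^{-\mu}$ and $\Psi(0,\mu)=\mu\pi_{\lfloor\mu\rfloor}\le\mu$. So minimisers exist and are at most $\mu e^\mu$, and $\V_\infty$ is continuous. If $\mu\le1$, then $\Psi(x,\mu)\ge x\pi_0+(1-x)\pi_1\ge\pi_1=\Psi(0,\mu)$, and so $\V_\infty(\mu)=\mu e^{-\mu}$.

\begin{theorem}[Long windows]\label{thm:long}
For $m\ge1$, $\mu>0$ and $s=\lfloor m/(3\mu+1)\rfloor$,
\[
 \frac s{s+1}\,\V_\infty(\mu)\le\V_m(\mu)\le\V_\infty(\mu).
\]
\end{theorem}
\begin{proof}
For $z_t=t+x$ the flows take the values $0$ and $(x-l)\pi_l$. The upper bound thus follows from Theorem~\ref{thm:P} and Lemma~\ref{lem:paths}(b).

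For the lower bound, run \eqref{eq:poissonrec} at $V=\V_m$ and put $\delta=\V_\infty-V$. Fix $i$. Since $d_i\ge0=\Psi^+(0)$, there is $x\ge0$ with $\Psi^+(x)=d_i$. From $(x-\mu)\pi_{\lfloor\mu\rfloor}\le d_i\le\V_\infty\le\mu\pi_{\lfloor\mu\rfloor}$ we get $x\le2\mu$. Let $l$ and $l'$ attain $\Psi^+(x)$ and $\Psi^-(x)$, so that $l\le x<l'$. Comparing $l'$ with $l'-1$ gives $l'-1-x\le(l'-x)\mu/l'\le\mu$. Hence $a=l'-l$ lies in $[1,3\mu+1]$. If $i+a\le m$, then \eqref{eq:poissonrec} and \eqref{eq:range} give
\[
 d_{i+a}\le V-\pi_{l'}\bigl(a-(x-l)\bigr)=V-\Psi^-(x)\le V-\V_\infty+\Psi^+(x)=d_i-\delta .
\]
Starting from $i=0$, this step can be made $s$ times. So $0\le V-s\delta$, which is the claim.
\end{proof}

\begin{corollary}[The unit interval]\label{cor:unit}
For $m\ge1$, $0<\mu\le1$ and $\rho=2/\mu^2$,
\begin{equation}\label{eq:unit}
 \V_m(\mu)=e^{-\mu}\max_{0\le r\le m/2}\
 \frac{2\sum_{i=0}^{r-1}\rho^i+\rho^r\sum_{i=0}^{m-2r-1}\mu^{-i}}{\sum_{i=0}^{r-1}\rho^i+\rho^r\sum_{i=0}^{m-2r}\mu^{-i}},
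\end{equation}
where $r$ is an integer.
\end{corollary}
\begin{proof}
Divide all masses and values by $\pi_0$, and let $V=e^\mu\V_m$. Theorem~\ref{thm:long} gives $V\le\mu$. Consider paths with $t_i=k_{i-1}$, whose value depends only on the steps $a_i=k_i-k_{i-1}$. The fraction in \eqref{eq:unit} is the value of $r$ steps of length two followed by $m-2r$ steps of length one. Put $\phi_a(y)=V-\mu^a(a-y)/a!$, and let $y_0=V$ and $y_i=\phi_{a_i}(y_{i-1})$. Here $e_i=u_{i-1}=u_i\mu^{a_i}/a_i!$, so $u_iy_i=u_{i-1}y_{i-1}+Vu_i-a_ie_i$. Summing shows that $H\ge V$ if and only if $y_s\le0$.

The optimal path constructed for Theorem~\ref{thm:P} is of this kind. By \eqref{eq:tight} it has $y_i=d_{k_i}\in[0,1]$ and $y_s=0$. The maps $\phi_a$ are increasing, so the following changes, made in turn, preserve $y_s\le0$. First, shorten every step $a\ge3$ to $2$: for $y\in[0,1]$ we have $\mu^a(a-y)/a!\le\mu^2/2\le\mu^2(2-y)/2$. Second, append unit steps until the total length is $m$: we have $\phi_1(0)=V-\mu\le0$. Third, move the steps of length two to the front, using
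\[
 \phi_1(\phi_2(y))-\phi_2(\phi_1(y))=\mu\bigl[V(1-\tfrac\mu2)-1+\mu-\tfrac{\mu^2}2\bigr]\le-\mu(1-\mu)^2\le0 .
\]
So one of the fractions is at least $V$. None exceeds $V$, since each is the value of an ordered path.
\end{proof}

\section{Arbitrary families at finite sample size}\label{sec:finite}
\subsection{Model and linearisation}
Return to \eqref{eq:def}, with any $\alpha\in(0,1)$ and any $\Theta\subseteq\{0,\dots,n-1\}$ having at least two elements. Put
\[
 K=\max\Theta,\qquad\bar\mu=\frac{K\alpha}{1-\alpha},\qquad\varepsilon=(1+\bar\mu)\sqrt{\frac{1+I}{n-K}} .
\]
\emph{Fiber $t$} is the set of histograms with $t$ stars. Let $h_i=q_i/p_i-1$. For $0\le t<n$, writing $y$ for the counts of the other symbols, define on fiber $t$
\[
 M_t=\Mult(n-t,p),\qquad S_t(y)=\frac1{n-t}\sum_ih_iy_i,\qquad\eta_t=\E_{M_t}(S_t)_+=\E_{M_t}(S_t)_- .
\]
Since $q\ne p$ we have $\eta_t>0$, and $F_t^\pm=(S_t)_\pm M_t/\eta_t$ are probability laws on fiber $t$. Finally put
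\begin{equation}\label{eq:gn}
 g_k(t)=\eta_t\,b_k(t)\quad(0\le t\le k),\qquad\mu_t=\frac{(t+1)\alpha}{1-\alpha},
\end{equation}
with $g_k=0$ elsewhere. The binomial masses satisfy
\begin{equation}\label{eq:binom}
 \mu_t\,b_k(t+1)=(k-t)\,b_k(t).
\end{equation}

\begin{lemma}\label{lem:eta}
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\eta_t\le\frac12\sqrt{I/(n-t)}$, and $\sqrt{n-t}\,\eta_t\to\varphi(0)\sqrt I$ as $n-t\to\infty$. For $t\le n-2$ we have $\eta_t\le\eta_{t+1}\le\frac{n-t}{n-t-1}\eta_t$.
\item $\E_{M_t}(S_t)_-^4\le8(1+I)^2/(n-t)^2$.
\item $g$ is a chain array with $t_*=0$, and each $g_k$ is log-concave. The array is regular if $\bar\mu\le n-K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $N=n-t$. Then $S_t$ has the law of $\Sigma_N/N$, where $\Sigma_N=h_{Y_1}+\dots+h_{Y_N}$ with iid $Y_a\sim p$. The summands have mean $0$ and variance $I$. Cauchy--Schwarz gives the first bound, and the central limit theorem with uniform integrability gives the limit. By Jensen's inequality $\E(\Sigma_N)_+$ is nondecreasing in $N$. Also $\E(\Sigma_N/N)_+$ is nonincreasing, because $\Sigma_N/N$ is the average of the leave-one-out means.

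(b) The variable $X=1+h_{Y_1}$ is nonnegative, with mean $1$ and second moment $1+I$. For $\xi\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ on $[0,\infty)$ gives $\E e^{-\xi(X-1)}\le e^{\xi^2(1+I)/2}$. Hence $\Pr(S_t\le-x)\le e^{-Nx^2/(2(1+I))}$ for $x\ge0$. Integrate against $4x^3\,dx$.

(c) By \eqref{eq:binom}, identity \eqref{eq:chain} holds with $\gamma_t=\mu_t\eta_t/\eta_{t+1}$. For $1\le t<K$, part (a) gives $\gamma_{t-1}\le\mu_t$ and $\gamma_t\ge\mu_t(1-\frac1{n-t})$. So $\gamma_{t-1}-\gamma_t\le\bar\mu/(n-K)$, which proves the regularity statement. For $1\le t<k$, since $k\le n-1$,
\[
 \frac{g_k(t-1)g_k(t+1)}{g_k(t)^2}\le\frac t{t+1}\cdot\frac{k-t}{k-t+1}\cdot\frac{n-t}{n-t-1}\le1 .\qedhere
\]
\end{proof}

Let $\tilde P_k$ be the signed measure of total mass one whose restriction to fiber $t$ is
\begin{equation}\label{eq:lin}
 b_k(t)\bigl(1+(k-t)S_t\bigr)M_t=b_k(t)M_t+(k-t)g_k(t)\,(F_t^+-F_t^-).
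\end{equation}

\begin{lemma}[Linearisation]\label{lem:lin}
$\|P_k-\tilde P_k\|\le\varepsilon^2$ for every $k\in\Theta$.
\end{lemma}
\begin{proof}
Regard $p$ and $q$ as laws on unit vectors, and put $D=q-p$ and $\nu=n-K$. Fix $t\le k$ and let $B_a=p^{*(n-t-a)}*q^{*a}$. Under $P_k$, the conditional law on fiber $t$ is $B_l$ with $l=k-t$. We have $B_0=M_t$ and $B_1(y)=\sum_i\frac{q_iy_i}{p_i(n-t)}M_t(y)=(1+S_t(y))M_t(y)$. For $0\le a\le l-2$,
\[
 B_{a+2}-2B_{a+1}+B_a=p^{*(n-t-a-2)}*q^{*a}*D*D .
\]
Since $n-t-a-2\ge\nu$, this has norm at most $\|p^{*\nu}*D*D\|$. By symmetry, $p^{*\nu}*D*D$ is the image under the histogram map of the signed measure with density
\[
 U=\binom{\nu+2}2^{-1}\sum_{a<a'}h_{Y_a}h_{Y_{a'}}
\]
with respect to $p^{\otimes(\nu+2)}$. The summands are orthogonal, so $\E|U|\le I\binom{\nu+2}2^{-1/2}\le\sqrt2\,I/\nu$. Summing the second differences gives $\|B_l-(1+lS_t)M_t\|\le\binom l2\sqrt2\,I/\nu$. It remains to average over $l\sim\Bin(k,\alpha)$, for which $\E\binom l2\le\bar\mu^2/2$.
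\end{proof}

\subsection{The deficiency is a path value}
\begin{theorem}[Arbitrary families]\label{thm:finite}
For the array $g$ of \eqref{eq:gn},
\[
 W(g)-\tfrac12\varepsilon^2\le\Delta_n(\Theta)\le W(g)+17\varepsilon^2 .
\]
The upper bound is achieved by a kernel that sends the count $t$ into the fibers $t-1$, $t$ and $t+1$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Take an ordered path of value $W(g)$, and rescale $u_i$ and $e_i$ so that $\sum_iu_i=1$. Consider guessing the composition under the prior that gives mass $u_i$ to $k_i$. From the count alone, the best probability of success is $\zeta=\sum_t\max_iu_ib_{k_i}(t)$.

From the histogram we use the following rule. In fiber $t_i$, guess $k_i$ if $S_{t_i}>0$ and $k_{i-1}$ otherwise. In any other fiber $t$, guess a $k_i$ that maximises $u_ib_{k_i}(t)$. Evaluate this rule under the measures $\tilde P_k$. By Lemma~\ref{lem:paths}(a), the term $t=t_i$ of $\zeta$ equals $e_i/\eta_{t_i}$. By \eqref{eq:lin}, fiber $t_i$ contributes
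\[
 \frac{e_i}{\eta_{t_i}}+(k_i-t_i)e_i-(k_{i-1}-t_i)e_i .
\]
Every other fiber contributes its term of $\zeta$, so the total is $\zeta+W(g)$. By Lemma~\ref{lem:lin}, the probability of success under the laws $P_k$ is at least $\zeta+W(g)-\varepsilon^2/2$. Composing the rule with an optimal kernel in \eqref{eq:def} gives a rule based on the count and loses at most $\Delta_n(\Theta)$. Hence $\zeta\ge\zeta+W(g)-\varepsilon^2/2-\Delta_n(\Theta)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
We may assume $\varepsilon\le1$, since otherwise every kernel will do. Then $\bar\mu\le n-K$, so $g$ is regular. Let $z$ be the minimiser in Theorem~\ref{thm:minmax}, with flows $v_k$, and put
\[
 A=(1+\bar\mu)\varepsilon^{-1/2},\qquad x_t=\min(z_t-t,A)\ge0,\qquad\bar v_k(t)=(x_t+t-k)g_k(t).
\]

\emph{A signed kernel.} For $0\le t\le K$ define
\[
 \Lambda_0(t,\cdot)=M_t+\mu_{t-1}\eta_{t-1}\,(F^+_{t-1}-F_t^-)+x_t\eta_t\,(F^-_{t+1}-F_t^-).
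\]
The second term is absent for $t=0$, and the third is absent for $t=K$, where $x_K=0$. Each row has total mass one. By \eqref{eq:binom}, the restriction of $\Lambda_0b_k$ to fiber $t$ is
\[
 b_k(t)M_t+(k-t)g_k(t)F_t^++\bigl[x_{t-1}g_k(t-1)-(k-t+1)g_k(t-1)-x_tg_k(t)\bigr]F_t^- .
\]
Subtracting \eqref{eq:lin} leaves $(\bar v_k(t-1)-\bar v_k(t))F_t^-$. Since $\bar v_k(-1)=\bar v_k(K)=0$,
\begin{equation}\label{eq:residual}
 \tfrac12\|\Lambda_0b_k-\tilde P_k\|=\var\bar v_k .
\end{equation}

\emph{The cost of the cap $A$.} Put $\psi(t)=(A+t-k)g_k(t)$, so that $\bar v_k=\min(v_k,\psi)$. By Lemma~\ref{lem:eta}(c), $\psi_+$ is log-concave with interval support, and hence unimodal. So $(\bar v_k)_+=\min((v_k)_+,\psi_+)$ is unimodal and has variation at most $\max(v_k)_+$. Further, $(\bar v_k)_-=\max((v_k)_-,\psi_-)$ has variation at most $\max(v_k)_-+\sum_t\psi_-(t)$. For $l\sim\Bin(k,\alpha)$ we have $\E l^3\le(1+\bar\mu)^3$. Lemma~\ref{lem:eta}(a) then gives
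\[
 \sum_t\psi_-(t)\le\eta_K\,\E(l-A)_+\le\frac{\varepsilon}{2(1+\bar\mu)}\cdot\frac{\E l^3}{A^2}\le\frac{\varepsilon^2}2 .
\]
Therefore $\var\bar v_k\le W(g)+\varepsilon^2/2$.

\emph{Restoring positivity.} Row $t$ can be negative only on fiber $t$. There its density with respect to $M_t$ is at least $1-(\bar\mu+A)(S_t)_-\ge1-2A(S_t)_-$, because $\eta_{t-1}\le\eta_t$ and $\mu_{t-1}\le\bar\mu$. Using $(y-1)_+\le y^4/9$ and Lemma~\ref{lem:eta}(b), the negative mass of the row is at most
\[
 \frac{(2A)^4}9\cdot\frac{8(1+I)^2}{(n-K)^2}\le16\varepsilon^2 .
\]
Let $\Lambda(t,\cdot)$ be the normalised positive part of $\Lambda_0(t,\cdot)$. The two rows differ in norm by twice the negative mass, so $\frac12\|\Lambda b_k-\Lambda_0b_k\|\le16\varepsilon^2$. With \eqref{eq:residual} and Lemma~\ref{lem:lin}, this gives $\TV(\Lambda b_k,P_k)\le W(g)+17\varepsilon^2$ for every $k\in\Theta$.
\end{proof}

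\begin{corollary}[Factor two at finite $n$]\label{cor:finitetwo}
$\displaystyle\Delta_n(\Theta)\le2\max_{i<j\text{ in }\Theta}\Delta_n(\{i,j\})+18\varepsilon^2$.
\end{corollary}
\begin{proof}
Passing from $\Theta$ to a pair does not increase $\varepsilon$. The lower bound for pairs therefore gives $\mathcal P(g)\le\max\Delta_n(\{i,j\})+\varepsilon^2/2$. Combine this with Lemma~\ref{lem:paths}(c) and the upper bound for $\Theta$.
\end{proof}

\subsection{Growing windows}
\begin{theorem}[Windows of unbounded length]\label{thm:growing}
Let $\alpha=\lambda/n$ with $\lambda>0$ fixed, and let $\Theta_n=\{k_n,\dots,K_n\}$. Suppose that $K_n-k_n\to\infty$, $k_n/n\to\theta_0\ge0$ and $K_n/n\to\theta_1\in(0,1)$. Then
\[
 \lim_{n\to\infty}\sqrt n\,\Delta_n(\Theta_n)=\varphi(0)\max_{\theta_0\le\theta\le\theta_1}\kappa(\theta)\,\V_\infty(\theta\lambda).
\]
If $\theta_1\lambda\le1$, the limit is $\varphi(0)\,\kappa(\theta_1)\,\theta_1\lambda\,e^{-\theta_1\lambda}$.
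\end{theorem}
\begin{proof}
Here $\varepsilon^2=O(1/n)$. By Theorem~\ref{thm:finite} it suffices to find the limit of $\sqrt n\,W(g^{(n)})$, where $g^{(n)}$ is the array \eqref{eq:gn} on $\Theta_n$. If $j_n\in\Theta_n$ and $j_n/n\to\theta$, then Lemma~\ref{lem:eta}(a) and the Poisson limit of the binomial give, for each $l\ge0$,
\begin{equation}\label{eq:conv}
 \sqrt n\,g^{(n)}_{j_n}(j_n-l)\to\varphi(0)\kappa(\theta)\pi_l(\theta\lambda),\qquad\sqrt n\,g^{(n)}_{j_n}(j_n-l)\le C\lambda^l/l!\,,
\end{equation}
with $C$ independent of $n$ and $l$.

\emph{Lower bound.} Fix $m$ and a positive $\theta\in[\theta_0,\theta_1]$. For large $n$ choose $j_n$ with $\{j_n,\dots,j_n+m\}\subseteq\Theta_n$ and $j_n/n\to\theta$. Translate by $j_n$ an ordered path that attains $\V_m(\theta\lambda)$. By \eqref{eq:conv}, $\sqrt n$ times its value in $g^{(n)}$ tends to $\varphi(0)\kappa(\theta)\V_m(\theta\lambda)$. Now let $m\to\infty$ and apply Theorem~\ref{thm:long}. The point $\theta=0$ needs no argument, as $\V_\infty(0)=0$.

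\emph{Upper bound.} Fix $\delta>0$. For $\theta\in[0,1]$ let $x(\theta)$ minimise $\Psi(x,\theta\lambda)+\delta x^2$ over $x\ge0$. The minimiser is unique and bounded, so it is continuous in $\theta$. Comparison with a minimiser in \eqref{eq:Vinf} gives $\Psi(x(\theta),\theta\lambda)\le\V_\infty(\theta\lambda)+\delta\lambda^2e^{2\lambda}$. Apply Lemma~\ref{lem:paths}(b) with $z_t=t+x(t/n)$. It gives $j_n\in\Theta_n$ with $W(g^{(n)})\le\osc v_{j_n}$. Along any subsequence on which $j_n/n\to\theta\in[\theta_0,\theta_1]$, \eqref{eq:conv} yields
\[
 \sqrt n\,v_{j_n}(j_n-l)\to\varphi(0)\kappa(\theta)\,(x(\theta)-l)\,\pi_l(\theta\lambda)\qquad\text{uniformly in }l .
\]
Hence $\sqrt n\osc v_{j_n}\to\varphi(0)\kappa(\theta)\Psi(x(\theta),\theta\lambda)$ along it. Letting $\delta\downarrow0$ proves the upper bound.

The last assertion holds because $\kappa$ is increasing and $\V_\infty(\mu)=\mu e^{-\mu}$ is increasing on $[0,1]$.
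\end{proof}

\section{Checks against known values}\label{sec:checks}
The following calculations can be done by hand, and no proof depends on them.

\paragraph{Small means.}
The term $r=0$ of \eqref{eq:unit} is the full-chain value $e^{-\mu}(1-1/\sum_{i=0}^m\mu^i)$ of \cite[Thm.~7.3]{Shvets}. For $m=3$ the term $r=1$ is $2e^{-\mu}\mu(\mu^2+1)/(\mu^3+2\mu+2)$, which is the second phase of \cite[Thm.~7.10]{Shvets}. At $\mu=1$ the fraction in \eqref{eq:unit} equals $1-1/(2^r(m-2r+2)-1)$. So $e\V_m(1)=\frac12,\frac23,\frac45,\frac67,\frac{10}{11}$ for $m=1,\dots,5$, and the first three values agree with \cite{Shvets}.

\paragraph{The mean $\mu=2$.}
In units of $e^{-2}$ the masses are $1,2,2,\frac43,\frac23,\frac4{15},\dots$. At $V=\frac74$, recursion \eqref{eq:poissonrec} gives $(d_0,\dots,d_3)=(\frac74,\frac32,\frac14,0)$. Thus $\V_3(2)=\frac74e^{-2}$, as in the computer-assisted formula of \cite[Thm.~7.10]{Shvets}. At $V=\frac{28}{13}$ it gives $(\frac{28}{13},\frac{28}{13},\frac{12}{13},\frac{34}{39},0)$. Thus $\V_4(2)=\frac{28}{13}e^{-2}$, attained on the compositions $0,2,4$.

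\section{Prior work and what is new}\label{sec:prior}
\begin{itemize}
\item \textbf{The window problem.} The model, the limit \eqref{eq:source}, the program, vertex paths and Hypothesis~P are due to Shvets \cite{Shvets}, and so are several ingredients of our proofs. The upper-bound computation in Theorem~\ref{thm:P} is a form of the chain certificate of that paper, with rates $z_t-t$. Remark~7.12 there isolates the choice of these rates as the missing step, and Lemma~\ref{lem:insertion} supplies them. Lemma~\ref{lem:paths}(c), and the observation that Hypothesis~P would imply the factor two, are in Proposition~7.8 there. The proof of Proposition~7.7 contains the upper bound $\V_m\le\Psi(x,\mu)$ and an interval-intersection argument that Step~1 extends. Remark~6.6 reads dual multipliers as transport rates without constructing a kernel, and Theorem~\ref{thm:finite} builds one along those lines.
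\item \textbf{Comparison of experiments.} Deficiency and its relation to Bayes risks go back to Le Cam \cite{LeCam} and Torgersen \cite{Torgersen}. Lemma~\ref{lem:paths}(a) is the usual monotone likelihood ratio argument of Karlin and Rubin \cite{KR}. Lehmann \cite{Lehmann} compares experiments through monotone decision problems only. Here all decision problems are allowed, and the sufficiency of ordered guessing problems, up to $O(\varepsilon^2)$, is a conclusion.
\item \textbf{Insertion and taut strings.} Lemma~\ref{lem:insertion} was suggested by Ilmanen's lemma, which places a $C^{1,1}$ function between a semiconvex and a semiconcave one; see Fathi and Zavidovique \cite{FZ} and Bernard \cite{Bernard}. Step~4 imitates the passage to a convex envelope, with monotonicity of the two roots in place of the two curvature bounds. The taut string \cite{DK} similarly selects a function with few local extremes inside a tube. We use none of these results directly, since one sequence $z$ has to control many differently weighted flows.
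\item \textbf{Standard tools.} Solving inequalities with two variables each by propagation along paths, as in \eqref{eq:rec}, is a classical method \cite{AS,HN}. Lemma~\ref{lem:lin} uses Hoeffding's variance formula for a $U$-statistic \cite{Hoeffding}, and first-order expansions of this type appear in \cite[Lemma~6.1]{Shvets}. The tail bound in Lemma~\ref{lem:eta}(b) is the standard one for nonnegative summands \cite{Maurer}.
\end{itemize}

\begin{center}\small
\begin{tabular}{p{0.17\textwidth}p{0.76\textwidth}}
\toprule
Status & Content\\
\midrule
Known \cite{Shvets} & The limit for a fixed window; Hypothesis~P and the factor two in the ranges recalled in Section~\ref{sec:intro}; no constant below two is possible.\\
Proved here & Hypothesis~P and $\V_m<2\mathcal P_m$ for all $m$ and $\mu$; the recursion \eqref{eq:poissonrec}; formula \eqref{eq:unit}; the limit $\V_\infty$; the finite-sample theorem for arbitrary families, with a kernel; the coefficient for growing windows.\\
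Not treated & The order of the true second term; regimes in which $\varepsilon^2$ is not small compared with $W(g)$, such as fixed $\alpha$ with $K$ proportional to $n$.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
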